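# A short proof of convergence for Coordinatewise-Soft-Impute

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinatewise-Soft-Impute (CSI) estimates disease trajectories, together with the effect of a treatment, from sparse clinical observations. Wang, Zhang, Deng, Huang and Kidziński introduced the algorithm, and their main theorem states that it converges to a global minimizer of its objective. We prove this theorem in full by expanding one square and choosing one point. The point is a minimizer of the objective over the closure of the set of iterates. The distance from the iterates to this point cannot increase, and its infimum is zero by definition, so the iterates converge. The only background needed is the singular value decomposition and the extreme value theorem.

## 1 Introduction

Clinical records often contain only a few measurements per patient, and a surgery between two visits can shift all later measurements. Wang et al. [1] model such data as a low-rank family of smooth curves plus an additive treatment effect. Their fitting algorithm, CSI, alternates singular value thresholding with an update of the effect. The objective can have many minimizers, so convergence of the estimates is a stronger statement than convergence of the loss.

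Two approaches to this statement are available. The proof in [1] adapts the analysis of Soft-Impute [2, 3] and passes through five lemmas. A shorter route eliminates the treatment effect and applies the theory of the proximal gradient method. Both first study the asymptotics of the loss, then examine a convergent subsequence, and finally return to the whole sequence.

In this note we name the limit at the outset. The simplification has two parts. First, we obtain the one inequality we need from a single identity in the original variables, with no surrogate function, subgradient or reduction to another algorithm. Second, we apply it at the best point in the closure of the set of iterates. This gives convergence without first showing that the loss decreases, that the iterates are bounded, or that the steps tend to zero.

Section 2 fixes the notation and discusses earlier proofs, and Section 3 recalls the model and the algorithm. Section 4 states the theorem and the lemma behind it, and Section 5 concludes. The complete proof is in Appendix A and relies on none of the cited results.

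## 2 Problem statement and related work

Measurements of $N$ patients at $T$ time points form a matrix $Y\in\mathbb R^{N\times T}$, observed on an index set $\Omega$. The map $P_\Omega$ sets the entries outside $\Omega$ to zero, and $P_\Omega^\perp(A)=A-P_\Omega(A)$. Trajectories are the rows of $WB'$, where $W\in\mathbb R^{N\times K}$ is unknown and the prime denotes transposition. As in [1, Lemma 1], the basis matrix $B\in\mathbb R^{T\times K}$ satisfies $B'B=I_K$.

We write $\langle A,Z\rangle=\operatorname{tr}(A'Z)$, $\|\cdot\|$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm, the sum of the singular values. For a singular value decomposition (SVD) $A=\sum_i d_iu_iv_i'$, soft thresholding is defined by
$$S_\lambda(A)=\sum_i\max(d_i-\lambda,0)\,u_iv_i'.$$

### 2.1 The Soft-Impute argument

Mazumder, Hastie and Tibshirani [2] analyze Soft-Impute through a surrogate objective. Kidziński and Hastie [3] add the basis $B$, and [1] adds the treatment effect. The five lemmas of [1] show that:

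1. $S_\lambda$ solves a penalized least-squares problem, by citing Cai, Candès and Shen [4];
2. $S_\lambda$ is nonexpansive, by citing [2];
3. the loss decreases;
4. the steps tend to zero;
5. limit points are fixed points.

A further estimate gives convergence of the whole sequence. Optimality is then inferred from convexity and convergence of the loss. That inference needs one more step, such as checking the first-order condition at a fixed point.

### 2.2 The proximal gradient argument

Soft-Impute is a proximal gradient method [5, Appendix A], and so is CSI once the treatment effect is minimized out. The theorem can therefore be deduced from general results such as [6]. The simplest complete proof of this kind that we know is the textbook one [7, Chapter 10], [8]. It derives a three-point inequality [9, Lemma 2.3] and applies it at a global minimizer to bound the iterates. It then sums the inequality to show that the loss tends to its minimum, extracts a subsequence converging to a possibly different minimizer, and applies the inequality again at that point.

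Our Lemma 1 is the CSI form of this known inequality; compare [10, Lemma 3.5] and the five-point property of Csiszár and Tusnády [11]. The splitting of the SVD in its proof comes from [4, Theorem 2.1].

Measuring distances to points not yet known to be optimal is also an established idea. It appears in Fejér-type arguments for steepest descent [12]. Byrne and Lee [13, Sections 10 and 11] use a cluster point, after proving descent and boundedness. Böhm and Daniilidis [10], whose argument is closest to ours, prove descent and then compare with later iterates. They obtain convergence from the finite length of bounded self-contracted sequences. The step we have not seen elsewhere is to minimize over the closure of the set of iterates, which makes these preliminaries unnecessary.

## 3 Modeling treatment in disease progression

Let $I_S\in\{0,1\}^{N\times T}$ mark the entries at or after each patient's treatment, and let $\Omega_S$ be its support. For a fixed $\lambda>0$, the model $Y\approx WB'+\mu I_S$ of [1] is fitted by minimizing
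$$f(W,\mu)=\tfrac12\|P_\Omega(Y-WB'-\mu I_S)\|^2+\lambda\|W\|_*.$$

### 3.1 The CSI algorithm

A sum of squared deviations is smallest at the mean, so $f(W,\cdot)$ is minimized at
$$m(W)=\frac1{|\Omega\cap\Omega_S|}\sum_{(i,j)\in\Omega\cap\Omega_S}(Y-WB')_{ij}.$$
Here $\Omega\cap\Omega_S$ is nonempty, as it must be for the algorithm to be defined. One step of CSI sends $(W,\mu)$ to
$$W^+=S_\lambda\Big(\big(P_\Omega(Y-\mu I_S)+P_\Omega^\perp(WB')\big)B\Big),\qquad \mu^+=m(W^+).\tag{3.1}$$
Let $(W_k,\mu_k)$ be the result of $k$ steps from $(W_0,\mu_0)$. Whatever the starting point, $\mu_k=m(W_k)$ for all $k\ge1$.

## 4 Convergence Analysis

The following is Theorem 1 of [1], with arbitrary initialization.

**Theorem 1.** *For every $\lambda>0$ and every starting point, the sequence $(W_k,\mu_k)$ converges to a global minimizer $(\hat W,\hat\mu)$ of $f$. The limit satisfies*
$$\hat W=S_\lambda\Big(\big(P_\Omega(Y-\hat\mu I_S)+P_\Omega^\perp(\hat WB')\big)B\Big),\qquad \hat\mu=m(\hat W).\tag{4.1}$$

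The proof uses one lemma, which compares a step of the algorithm with an arbitrary competitor.

**Lemma 1.** *If $\mu=m(W)$, then for all $Z\in\mathbb R^{N\times K}$ and $\nu\in\mathbb R$,*
$$f(W^+,\mu^+)+\tfrac12\|W^+-Z\|^2\le f(Z,\nu)+\tfrac12\|W-Z\|^2.\tag{4.2}$$

Thus $W$ never moves away from a competitor that is at least as good as the next iterate. The best point in the closure of the set of iterates is such a competitor at every step, and the iterates come arbitrarily close to it. Hence they converge to it. Optimality and (4.1) are then read off from (4.2).

**Remark.** The "arg min" in [1] has to be understood as a set. For example, take $N=T=K=2$, $B=I_2$, $\lambda=1$, $Y=2I_2$, $\Omega=\{(1,1),(1,2),(2,2)\}$ and $\Omega_S=\{(1,2)\}$. Since $\|W\|_*\ge\operatorname{tr}W$,
$$f(W,\mu)\ge\sum_{i=1}^2\big(\tfrac12(2-W_{ii})^2+W_{ii}\big)\ge3.$$
Equality holds at $W=\begin{pmatrix}1&t\\t&1\end{pmatrix}$, $\mu=-t$, for every $|t|\le1$. So the theorem cannot be proved by uniqueness of the minimizer or by strict contraction.

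## 5 Conclusion and Future Work

Convergence of CSI, optimality of its limit and the fixed-point equations all follow from one inequality, with no summation and no subsequence argument. Descent of the loss, an ingredient of the earlier proofs, is now a by-product: take $(Z,\nu)=(W,\mu)$ in (4.2).

The authors of [1] also propose letting the treatment effect depend on the latent variables. The residual would then in general not be affine in the unknowns, and the identity behind Lemma 1 would need a replacement. We leave this case open.

## References

[1] G. Wang, Y. Zhang, Y. Deng, X. Huang and Ł. Kidziński. Modeling treatment events in disease progression. arXiv:1905.10705, 2019.

[2] R. Mazumder, T. Hastie and R. Tibshirani. Spectral regularization algorithms for learning large incomplete matrices. *J. Mach. Learn. Res.* 11:2287–2322, 2010.

[3] Ł. Kidziński and T. Hastie. Modeling longitudinal data using matrix completion. arXiv:1809.08771, 2018.

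[4] J.-F. Cai, E. J. Candès and Z. Shen. A singular value thresholding algorithm for matrix completion. *SIAM J. Optim.* 20:1956–1982, 2010.

[5] T. de S. Araújo, D. S. Gonçalves and C. Torezzan. A two-phase rank-based algorithm for low-rank matrix completion. arXiv:2202.09405, 2022.

[6] P. L. Combettes and V. R. Wajs. Signal recovery by proximal forward-backward splitting. *Multiscale Model. Simul.* 4:1168–1200, 2005.

[7] A. Beck. *First-Order Methods in Optimization.* SIAM, 2017.

[8] A. Habring. Lecture notes: Convex optimization. arXiv:2607.11664, 2026.

[9] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2:183–202, 2009.

[10] A. Böhm and A. Daniilidis. Ubiquitous algorithms in convex optimization generate self-contracted sequences. arXiv:2003.04201, 2020.

[11] I. Csiszár and G. Tusnády. Information geometry and alternating minimization procedures. *Statistics & Decisions*, Suppl. 1:205–237, 1984.

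[12] R. Burachik, L. M. Graña Drummond, A. N. Iusem and B. F. Svaiter. Full convergence of the steepest descent method with inexact line searches. *Optimization* 32:137–146, 1995.

[13] C. L. Byrne and J. S. Lee. Alternating minimization, proximal minimization and optimization transfer are equivalent. arXiv:1512.03034, 2015.

## Appendix A. Proofs

**Proof of Lemma 1.** Let $R=P_\Omega(Y-WB'-\mu I_S)$ be the residual. The matrix thresholded in (3.1) is $(R+WB')B=RB+W$. Write its SVD as $\sum_i d_iu_iv_i'$. The part removed by thresholding is
$$C=RB+W-W^+=\sum_i\min(d_i,\lambda)\,u_iv_i'.$$
It satisfies
$$\langle C,W^+\rangle=\lambda\|W^+\|_*,\qquad \langle C,Z\rangle\le\lambda\|Z\|_*\quad\text{for all }Z.\tag{A.1}$$
The equality holds because only terms with $d_i>\lambda$ occur in $W^+$. For the inequality, $C$ has operator norm at most $\lambda$, so an SVD $Z=\sum_js_jp_jq_j'$ gives $\langle C,Z\rangle=\sum_js_j\,p_j'Cq_j\le\lambda\sum_js_j$.

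The residual at $(Z,\nu)$ is $R-D$, where $D=P_\Omega\big((Z-W)B'+(\nu-\mu)I_S\big)$. The hypothesis $\mu=m(W)$ says that $\langle R,I_S\rangle=0$, so $\langle R,D\rangle=\langle RB,Z-W\rangle$. Expanding the squares gives
$$f(Z,\nu)+\tfrac12\|W-Z\|^2-\tfrac12\|W^+-Z\|^2=c+\tfrac12\|D\|^2+\big(\lambda\|Z\|_*-\langle C,Z\rangle\big),\tag{A.2}$$
where $c=\tfrac12\|R\|^2+\langle RB,W\rangle+\tfrac12\|W\|^2-\tfrac12\|W^+\|^2$ does not depend on $(Z,\nu)$.

By (A.1), the left side of (A.2) is always at least $c$. At $(Z,\nu)=(W^+,\mu)$ the last bracket vanishes, and $\|D\|\le\|(W^+-W)B'\|=\|W^+-W\|$. There (A.2) gives $c\ge f(W^+,\mu)\ge f(W^+,\mu^+)$, which proves (4.2). $\square$

**Proof of Theorem 1.** Let $\mathcal O$ be the closure of $\{(W_k,\mu_k):k\ge1\}$. On $\mathcal O$ we have $\mu=m(W)$ and $\lambda\|W\|_*\le f(W,\mu)$, so the continuous function $f$ has compact sublevel sets there. Choose $(\hat W,\hat\mu)$ minimizing $f$ over $\mathcal O$. Since $f(\hat W,\hat\mu)\le f(W_{k+1},\mu_{k+1})$, Lemma 1 gives, for all $k\ge1$ and all $(Z,\nu)$,
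$$f(\hat W,\hat\mu)+\tfrac12\|W_{k+1}-Z\|^2\le f(Z,\nu)+\tfrac12\|W_k-Z\|^2.\tag{A.3}$$

*Convergence.* With $(Z,\nu)=(\hat W,\hat\mu)$, (A.3) says that $\|W_k-\hat W\|$, $k\ge1$, is nonincreasing. Its infimum is $0$ by the definition of $\mathcal O$. Hence $W_k\to\hat W$, and $\mu_k=m(W_k)\to m(\hat W)=\hat\mu$.

*Optimality.* Fix any $(Z,\nu)$ and let $k\to\infty$ in (A.3). The two distances have the same limit, so $f(\hat W,\hat\mu)\le f(Z,\nu)$.

*Fixed point.* Lemma 1 with $(W,\mu)=(Z,\nu)=(\hat W,\hat\mu)$ gives
$$\tfrac12\|\hat W^+-\hat W\|^2\le f(\hat W,\hat\mu)-f(\hat W^+,\hat\mu^+)\le0.$$
So $\hat W^+=\hat W$, which together with $\hat\mu=m(\hat W)$ is (4.1). $\square$
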